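# Solving Euler equations with unbounded and integrated states: minimax rates via excursion splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the price–dividend ratio that solves an Euler equation from $T$ observations of a $d$-dimensional, time-homogeneous Markov state with unknown dynamics. The state may be unbounded or integrated. We require a cube on which the ratio is $s$-Hölder, and to which the state returns in a uniformly ergodic way with a density bounded above and below. Suppose the number of visits is at least of order $T^{\vartheta}$ and the discounted dividends paid between two visits have a bounded conditional second moment. Then an iterated spline regression, tuned with known model constants, has pointwise error $O_p(T^{-\vartheta s/(2s+d)})$ on the cube. Here $\vartheta=1$ for positive recurrent states and $\vartheta=1/2$ for a Gaussian random walk. We also determine the minimax rate at interior points when only a moment of order $\kappa>1$ is bounded. The lower bound holds with a known bounded discount factor and a bounded, globally smooth ratio. It shows that on an unbounded state space the best exponent can be arbitrarily small, even for a stationary and uniformly ergodic state.

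*JEL classification:* C14, C22, G12

*Keywords:* Euler equation; Price–dividend ratio; Null recurrence; Splines; Minimax rate

## 1. Introduction

In the exchange economy of Lucas (1978), an Euler equation links asset prices to preferences and fundamentals, and the price–dividend (P/D) ratio is its solution. Theory says little about the law of motion of the state. It is therefore useful to solve the equation directly from an observed path, and to know how accurately this can be done.

The closest work is Cui et al. (2021), who propose a penalized two-stage spline estimator. For a scalar state and a P/D ratio with $2\nu$ derivatives, their main result (Theorem 3.3) gives a pointwise error of order $T^{-2\nu/(4\nu+1)}$. It assumes a stationary state with bounded support and a density bounded away from zero. It also assumes a compact pricing operator, a singular value condition on the instruments, and mixing errors with more than four moments. Their extension to time-varying densities keeps the bounded support and excludes integrated states.

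Related work also concerns stationary data. Christensen (2017) and Escanciano et al. (2021) estimate eigenfunctions of pricing operators. For Bellman equations with a constant discount factor, Chen and Qi (2022) obtain minimax sup-norm and $L^2$ rates on a compact state space. Duan et al. (2024) and Duan and Wainwright (2022) obtain optimal $L^2$ bounds for kernel methods. Integrated regressors are well understood in ordinary regression (Karlsen and Tjøstheim, 2001; Karlsen et al., 2007; Bertail et al., 2024). An Euler equation adds a difficulty: the price in a common state depends on every state that can follow it, including states that the sample hardly ever visits.

In this paper, we solve the equation on a cube, called the window, and treat the time spent elsewhere as part of the payoff. Let the P/D ratio be $s$-Hölder on the window, and let the visits be uniformly ergodic with a density bounded above and below. Three further quantities then determine the rate:

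- the order $T^\vartheta$ of the number of visits;
- the number $\kappa>1$ of bounded conditional moments of the discounted dividends paid between two visits;
- the smoothness $\alpha\in[0,s]$ of the transition density in the current state, where $\alpha=0$ means no restriction.

We prove that the minimax pointwise rate is $T^{-\vartheta r}$, with no logarithmic factor, where

$$
r=\frac{as}{s+\max(\Delta,0)},\qquad a=\min\Big\{\frac12,\,1-\frac1\kappa\Big\},\qquad \Delta=ad-(1-2a)\alpha .\tag{1}
$$

For $\kappa\ge2$, $r$ is the regression exponent $s/(2s+d)$ of Stone (1980). The case $\vartheta=1$, $d=1$, $s=2\nu$ is the rate of Cui et al. (2021). We obtain it without bounded support, global smoothness, compactness or an instrument condition. To our knowledge, these are the first minimax rates for an Euler equation with a null recurrent state.

Our lower bound also shows that the restriction to bounded support is substantive. Cui et al. (2021) suggest removing it by a monotone transformation of the state. We construct stationary, uniformly ergodic economies with a bounded discount factor and a bounded smooth P/D ratio in which no estimator attains the regression rate.

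Several tools are borrowed. Dai and Walter (2021) estimate the value of a state in a finite chain from the loops through it. Iterated regression is fitted value iteration (Munos and Szepesvári, 2008). Looking several steps ahead to stabilize it appears in Winnicki et al. (2021), and growing batches appear in Wainwright (2019). Bounded random discount factors can generate heavy tails (Kesten, 1973). The exponent $1-1/\kappa$ is that of heavy-tailed mean estimation (Devroye et al., 2016); see Ding et al. (2025) for regression with infinite variance. Hiding information in random labels follows Robins and Ritov (1997) and Foster et al. (2022).

Section 2 describes the model and the estimator. Section 3 gives the upper and lower bounds and checks the assumptions in three settings. Section 4 concludes. Proofs are in Appendices A and B.

## 2. Methodology

### 2.1. Model setup

Let $\{X_t\}$ be a time-homogeneous Markov chain on a Borel set $\mathbf X\subset\mathbb R^d$. We observe $X_0,\dots,X_T$. Put $y_t=m(X_t)$, where the known function $m\ge0$ is the stochastic discount factor multiplied by dividend growth. Write $E_z$ for expectation given $X_0=z$. The Euler equation is

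$$
f=A(1+f),\qquad (Ag)(z)=E_z[y_1g(X_1)].\tag{2}
$$

Our target is its smallest nonnegative solution, the present value

$$
f(z)=E_z\sum_{t\ge1}y_1\cdots y_t .\tag{3}
$$

Any bounded nonnegative solution $g$ equals (3). Indeed, $A(1+g)=g\le\rho(1+g)$ for some $\rho<1$, so $A^kg\to0$, and iterating (2) gives the series.

Fix a window in $\mathbf X$, rescaled to be $\mathcal W=[0,1]^d$. Let $\tau_0<\tau_1<\cdots$ be the dates $t\ge0$ at which $X_t\in\mathcal W$, and let $\xi_i=X_{\tau_i}$. Let $N_T$ be the number of excursions between visits that are completed by date $T$. For a chain started in $\mathcal W$, put $\tau=\tau_1$ and

$$
Y=y_1\cdots y_\tau,\qquad Z=\sum_{t=1}^{\tau}y_1\cdots y_t .
$$

Thus $Z$ is the discounted payoff of one excursion, and $Y\le Z$. If returns are certain, the strong Markov property gives

$$
f(z)=E_z[Z+Yf(\xi_1)],\qquad z\in\mathcal W.\tag{4}
$$

This equation involves $f$ only on the window.

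### 2.2. Excursion-based spline solution

We group the excursions into blocks of $\ell$. Block $i\ge0$ runs from date $\tau_{i\ell}$ to date $\tau_{(i+1)\ell}$ and starts at $\zeta_i=\xi_{i\ell}$. Its discount factor and payoff are

$$
\bar Y_i=\prod_{t=\tau_{i\ell}+1}^{\tau_{(i+1)\ell}}y_t,\qquad
\bar Z_i=\sum_{t=\tau_{i\ell}+1}^{\tau_{(i+1)\ell}}y_{\tau_{i\ell}+1}\cdots y_t .
$$

Given a preliminary estimate $g$, we regress $\bar Z_i+\bar Y_ig(\zeta_{i+1})$ on $\zeta_i$. The regressor is predetermined, so there is no endogeneity. A long enough block discounts the error in $g$ by more than the regression can amplify it.

Partition $\mathcal W$ into cubes of side $h_j=2^{-j}$. Let $S_j[V]$ be the least squares fit of responses $V_i$ on piecewise polynomials in $\zeta_i$ of total degree at most $\lceil s\rceil-1$ on this partition. No continuity is imposed at the knots, and a generalized inverse is used if needed. For a function $g$, write $S_jg$ when $V_i=g(\zeta_i)$.

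**Algorithm 1: The excursion spline method.** The inputs are $s,\alpha,\kappa$, a bound $L$ for $f$ on $\mathcal W$, and $\ell$. If $\kappa\ge2$, replace $(\kappa,\alpha)$ by $(2,0)$, which leaves $r$ unchanged.

1. Set $\hat f^{(0)}=0$.
2. For $k=1,2,\dots$, as long as $2^{k+2}\ell\le N_T$, put $n=2^k$ and use blocks $i=3n,\dots,4n-1$.
   - 2.1. Form $R_i=\bar Z_i+\bar Y_i\hat f^{(k-1)}(\zeta_{i+1})$.
   - 2.2. Let $J$ be the largest integer with $2^J\le n^{r/s}$. Put $b_j=(nh_j^{2\alpha+d})^{1/\kappa}$ for $0\le j\le J$.
   - 2.3. If $\kappa<2$, put $\chi_{iJ}=1\{\bar Z_i\le b_J\}$ and $\chi_{ij}=1\{b_{j+1}<\bar Z_i\le b_j\}$ for $j<J$. If $\kappa=2$, put $\chi_{iJ}=1$ and $\chi_{ij}=0$ for $j<J$.
   - 2.4. Let $\hat f^{(k)}$ be $\sum_{j=0}^JS_j[R\chi_j]$, truncated to $[0,L]$.
3. Let $\hat f_T$ be the last $\hat f^{(k)}$ computed.

With two moments, each round is a single regression. With fewer moments, larger and rarer payoffs are smoothed over larger cubes. The algorithm does not use $\vartheta$.

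## 3. Large sample properties

For $t>0$, let $\|g\|_t$ be the Hölder norm on $\mathcal W$. It is the sum of the sup-norms of the derivatives up to order $\lceil t\rceil-1$ and the Hölder seminorms, with exponent $t-\lceil t\rceil+1$, of the highest ones. Put $\|g\|_0=\sup_{\mathcal W}|g|$. Total variation distances take values in $[0,1]$.

**Assumption 3.1.** (i) $\tau_0<\infty$ almost surely, and $P_z(\tau<\infty)=1$ for $z\in\mathcal W$. (ii) The chain $\{\xi_i\}$ has an invariant density $\pi$ with $0<\underline\pi\le\pi\le\bar\pi<\infty$. (iii) For some $\ell_0$ and all $z\in\mathcal W$, the law of $\xi_{\ell_0}$ given $\xi_0=z$ is within total variation $1/4$ of $\pi$.

Part (iii) implies that the law of $\xi_j$ is within $2^{-\lfloor j/\ell_0\rfloor}$ of $\pi$ from every starting point. Given (i) and (ii), it holds whenever the transition density is bounded below on $\mathcal W\times\mathcal W$. It concerns the visits only, so $\{X_t\}$ need not have a stationary distribution.

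**Assumption 3.2.** $\|f\|_s\le L$ for some $s>0$.

Outside the window, $f$ may be discontinuous or unbounded. No separate identification condition is needed, since positivity makes (4) stable (Lemma B.1).

**Assumption 3.3.** For some $\kappa>1$ and $\alpha\in[0,s]$, the following hold. (i) $\sup_{z\in\mathcal W}E_zZ^\kappa\le B$. (ii) If $\alpha>0$, then $X_1$ given $X_0=z\in\mathcal W$ has a density $p(w|z)$ with respect to a $\sigma$-finite measure $\mu$, and $\bar p(w)=\|p(w|\cdot)\|_\alpha$ satisfies

$$
\int\bar p(w)\,E[Z^\kappa\mid X_1=w]\,\mu(dw)\le B .
$$

Since $Z$ is a function of $X_1,X_2,\dots$, the last conditional expectation does not involve $z$. The choice $\alpha=0$ is always allowed. The moment condition has content even when $m$ is bounded. For example, if $m$ equals a constant $\beta>1$ outside the window, then $Z$ is of order $\beta^\tau$.

**Assumption 3.4.** For some $\vartheta\in(0,1]$ and all integers $T\ge1$, $E_\pi\min(\tau,T)\le BT^{1-\vartheta}$.

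By Kac's formula, every positive recurrent chain satisfying Assumption 3.1 has this property with $\vartheta=1$ and some $B$. Smaller values allow null recurrence.

### 3.1. The excursion spline estimator

**Theorem 3.1** (*Convergence rate*). *Suppose Assumptions 3.1–3.3 hold. There is an integer $\ell_*$, depending only on $(s,d,L,\underline\pi,\bar\pi,\ell_0)$, such that the following hold for each fixed $\ell\ge\ell_*$. The constant $C$ depends only on $\ell$, $d$ and the constants in the assumptions.*

*(i) For all $T\ge1$ and $u\ge1$,*

$$
\sup_{x\in\mathcal W}E\big[(\hat f_T(x)-f(x))^2\,1\{N_T\ge u\}\big]\le Cu^{-2r}.
$$

*(ii) If Assumption 3.4 also holds, then $\hat f_T(x)-f(x)=O_p(T^{-\vartheta r})$ for every $x\in\mathcal W$. If moreover $X_0\sim\pi$, then for all $T\ge1$ and $M\ge1$,*

$$
\sup_{x\in\mathcal W}P\big(|\hat f_T(x)-f(x)|>MT^{-\vartheta r}\big)\le C/M .
$$

The bounds hold in finite samples and include the boundary of the window. There are three regimes:

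| Regime | Exponent $r$ |
|---|---|
| $\kappa\ge2$ | $s/(2s+d)$ |
| $\kappa<2$, $\Delta>0$ | $as/\{s-\alpha+a(2\alpha+d)\}$ |
| $\kappa<2$, $\Delta\le0$ | $1-1/\kappa$ |

### 3.2. The minimax lower bound

None of these exponents can be improved, even among economies with a bounded discount factor.

**Theorem 3.2** (*Optimality*). *Fix $d\ge1$, $s>0$, $\alpha\in[0,s]$, $\kappa>1$, $\vartheta\in(0,1]$ and an interior point $x$ of $\mathcal W$. There exist a state space $\mathbf X$, a function $m:\mathbf X\to[1/4,2]$, constants $L,B,c>0$, and a family $\mathcal P$ of chains with the following properties.*

*Every member starts from the uniform law on $\mathcal W$ and satisfies Assumptions 3.1–3.4 with $\pi\equiv1$ and $\ell_0=1$. Its transition density is bounded by one, and its P/D ratio extends to a bounded $s$-Hölder function on $\mathbb R^d$. Moreover:*

*(i) For every $T\ge1$ and every estimator $\check f_T$,*

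$$
\sup_{P\in\mathcal P}P\big(|\check f_T-f(x)|\ge cT^{-\vartheta r}\big)\ge1/4 .
$$

*(ii) For every sequence of estimators and every positive sequence $c_T\to0$, there is a single $P\in\mathcal P$ under which $\check f_T-f(x)$ is not $O_p(c_TT^{-\vartheta r})$.*

*If $\vartheta=1$, every member is uniformly ergodic, and (i) and (ii) also hold when the chains start from their stationary laws.*

Consider the class of all economies that satisfy Assumptions 3.1–3.4 and start from $\pi$, with $\underline\pi\le1\le\bar\pi$ and $L,B$ large enough. Theorems 3.1 and 3.2 show that $T^{-\vartheta r}$ is its minimax rate in probability at every interior point.

Since $r\le1-1/\kappa$, the exponent tends to zero as $\kappa\downarrow1$. A transformation of the state cannot repair this, because Theorem 3.2 applies to all estimators.

### 3.3. Discussion on bounded, unbounded and integrated dynamics

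**Theorem 3.3** (*Primitive conditions*). *In each case below, Assumptions 3.1–3.4 hold with $\kappa=2$, $\alpha=0$ and suitable constants.*

*(a) Let $\mathbf X=\mathcal W$, and let the state be stationary and strongly mixing, with a density bounded away from zero and infinity. Suppose $m$ is positive and continuous, $A$ is a compact operator on the continuous functions, and (2) has a nonnegative solution with $\|f\|_s<\infty$. Then $\vartheta=1$ and*

$$
\sup_xE(\hat f_T(x)-f(x))^2\le CT^{-2s/(2s+d)}.
$$

*In (b) and (c), let $d=1$ and $X_{t+1}=\varphi(X_t)+\sigma\epsilon_{t+1}$, with $\sigma>0$ and independent standard normal shocks. Suppose $m(w)$ and $f(w)$ are at most $Ke^{K|w|}$ for some $K$. Take as the window any interval that contains a sufficiently large neighborhood of zero.*

*(b) If $\varphi$ is $s$-Hölder on bounded intervals and $|\varphi(z)|\le\Gamma|z|+K$ with $0\le\Gamma<1$, then $\vartheta=1$. The pointwise error is $O_p(T^{-s/(2s+1)})$.*

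*(c) If $\varphi(z)=z$, $m$ is bounded and $\limsup_{|w|\to\infty}m(w)<1$, then $\vartheta=1/2$. The pointwise error is $O_p(T^{-s/(4s+2)})$, for any chosen $s>0$.*

Case (a) is the setting of Cui et al. (2021), with their compactness read in the sup-norm and with mixing imposed on the state. It also makes explicit that $m$ is positive and continuous and that $f\ge0$.

Case (b) includes the Mehra and Prescott (1985) model with Gaussian autoregressive growth, whenever the series of Burnside (1998) converges. That model has unbounded support, and a logistic transformation makes its density vanish at the endpoints. Case (c) has a unit root. Neither case is covered by the theorems of Cui et al. (2021). Our lower bound concerns the whole class, and is not claimed for these Gaussian examples.

## 4. Conclusion

We have determined the minimax pointwise rate for the P/D ratio under conditions imposed on a single window and on the excursions from it. The state may be unbounded or integrated. The regression rate, measured in the number of visits, is attainable when the excursion payoff has two moments. With fewer moments it can fail, however regular the discount factor and the solution are.

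Our estimator differs from that of Cui et al. (2021), and we make no claim about their penalized estimator in this generality. Its tuning uses known smoothness, moment and design constants. Data-driven tuning, time-varying transition laws and recursive preferences are not treated here.

## Appendix A. Proofs of theorems

### A.1. Proof of Theorem 3.1

Put $\rho=L/(1+L)$ and $(\tilde Ag)(z)=E_z[Yg(\xi_1)]$. Let $C_0$ be the constant of Lemma B.3, which does not depend on $\ell$. Choose $\ell_*\ge\ell_0$ such that $C_0(1+L)^2\rho^{2\ell_*}\le1/4$.

All visits occur in finite time, so every $\hat f^{(k)}$ is defined on the infinite path. Put

$$
\mathcal R_k=\sup_{x\in\mathcal W}E(\hat f^{(k)}(x)-f(x))^2 .
$$

Let $n=2^k$. The estimate $\hat f^{(k-1)}$ is determined by the path up to visit $2n\ell$. Round $k$ uses only this estimate and the path from visit $3n\ell$ onward. Given the earlier path, the law of $\zeta_{3n}$ is within $2^{-n}$ of $\pi$, and the squared error is at most $L^2$. Applying Lemma B.3 conditionally, we get

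$$
\mathcal R_k\le Cn^{-2r}+C_0\sup_{z\in\mathcal W}E\big[\{\tilde A^\ell(\hat f^{(k-1)}-f)(z)\}^2\big]+L^22^{-n}.
$$

The operator $\tilde A^\ell$ is positive and nonrandom. The Cauchy–Schwarz inequality, Tonelli's theorem and Lemma B.1 give

$$
E\big[\{\tilde A^\ell(\hat f^{(k-1)}-f)(z)\}^2\big]\le\{\tilde A^\ell1(z)\}^2\,\mathcal R_{k-1}\le(1+L)^2\rho^{2\ell}\mathcal R_{k-1}.
$$

Hence $\mathcal R_k\le\mathcal R_{k-1}/4+C2^{-2rk}$. Since $r\le1/2$ and $\mathcal R_0\le L^2$, induction yields $\mathcal R_k\le C2^{-2rk}$.

Part (i) is trivial for $u<8\ell$. If $N_T\ge u\ge8\ell$, the last completed round $k$ satisfies $2^k>u/(8\ell)$. Summing $\mathcal R_k$ over these $k$ proves (i).

For (ii), first let $X_0\sim\pi$. Every excursion length then has the law of $\tau$ under $P_\pi$. If $\tau_n>T$, the first $n$ lengths, each truncated at $T$, sum to at least $T$. Markov's inequality gives

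$$
P(N_T<n)\le nBT^{-\vartheta}.\tag{A.1}
$$

Take $u=T^\vartheta/M$. If $u\ge1$, then (i) and (A.1) bound the required probability by $CM^{2r-2}+2B/M\le C/M$. If $u<1$, then $MT^{-\vartheta r}\ge M^{1/2}$, so the probability is zero unless $M\le L^2$. The bound follows after enlarging $C$.

For a general initial law, restart at visit $j$ to obtain

$$
P(N_T<n)\le P(\tau_j>T/2)+2^{-\lfloor j/\ell_0\rfloor}+CnT^{-\vartheta}.
$$

Take $n=\lceil T^\vartheta/M\rceil$, and let $T$, then $j$, then $M$ tend to infinity. Together with (i), this proves the $O_p$ statement. □

### A.2. Proof of Theorem 3.2

The construction sends the chain up ladders of states on which $m=2$. The type of a ladder is revealed only at its top, which is rarely reached. There are so many ladders that none is likely to be entered twice.

**Step 1: The economies.** Let $\mathbf X$ be a union of countably many unit cubes, called cells, at mutual distance at least one. The cells are $\mathcal W$, two terminal cells $\mathcal T_\pm$, an infinite supply of rungs and, if $\vartheta<1$, waiting cells $\mathcal V_1,\mathcal V_2,\dots$. Put $\mathcal V_0=\mathcal W$. Let $m=2$ on the rungs, $m=1/2$ on $\mathcal T_+$, and $m=1/4$ elsewhere.

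At each date the chain selects a cell and then draws its position in that cell uniformly. To *exit* means to select $\mathcal V_v$. Here $v=0$ if $\vartheta=1$, and otherwise $v$ is random with $P(v\ge t)=t^{-\vartheta}$ for $t=1,2,\dots$. From $\mathcal V_v$ with $v\ge1$, the chain moves to $\mathcal V_{v-1}$. Define

$$
q=2^{-(1+\kappa)/2},\quad \Lambda=2^\kappa q,\quad c_D=\frac2{1-2q},\quad c_*=\frac1{1+c_D},\quad c_0=\sqrt{q/8}.
$$

Note that $2q<1<\Lambda$ and $c_*<1/3$.

An economy contains finitely or countably many *systems*. System $i$ has a target sample size $T_i$ and a weight $\lambda_i>0$, with $\sum_i\lambda_i\le1$. Put $n_i=\lceil3T_i^\vartheta\rceil$ and $U_i=8n_i^2$. Dropping the subscript $i$, choose $(H,\eta,k)$ as follows.

- If $\kappa\ge2$, let $H=n^{-r/s}$, $\eta=c_0H^s$ and $k=1$.
- If $\kappa<2$, let $H=n^{-r/s}$ when $\Delta>0$ and $H=1$ otherwise. Let $\eta=c_0H^\alpha$, and let $k$ be the least positive integer with $2^{\kappa k}\ge nH^{2\alpha+d}$.

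We have $a(2\alpha+d)=\Delta+\alpha$, so $r(2\alpha+d)\le s$ and $nH^{2\alpha+d}\ge1$. In the second case it follows that $2^{\kappa k}\asymp nH^{2\alpha+d}$, and hence $\eta2^{-(\kappa-1)k}\asymp n^{-a}H^{-\Delta}=n^{-r}$. In both cases,

$$
\eta\le H^\alpha\le1,\qquad n\eta^2H^d2^{-\kappa k}\le c_0^2,\qquad \eta2^{-(\kappa-1)k}\asymp n^{-r}\le H^s.\tag{A.2}
$$

Fix a smooth function $\psi$ supported in the unit ball, with $|\psi|\le1$, $\psi(0)=1$ and $\int\psi=0$. Let $h_*$ be half the distance from $x$ to the boundary of $\mathcal W$. Put

$$
\psi_i(z)=\psi\Big(\frac{z-x}{h_*H_i}\Big),\qquad\gamma_i=c_*\lambda_i\Lambda^{-k_i}.
$$

System $i$ has $2U_i$ ladders, indexed by a label $u\le U_i$ and a side $e=\pm1$. Each ladder has $k_i$ rungs of its own. The unknown parameters are a switch $\theta_i\in\{0,1\}$ and signs $\sigma_{iu}=\pm1$. Ladder $(u,e)$ has *type* $e\sigma_{iu}$.

From $z\in\mathcal W$, the chain moves to the first rung of ladder $(u,e)$ of system $i$ with probability

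$$
\frac{\gamma_i}{2U_i}\{1+\theta_i\eta_i\,e\sigma_{iu}\,\psi_i(z)\}.\tag{A.3}
$$

It exits with the remaining probability $1-\sum_i\gamma_i$. From a rung below the top, it climbs one rung with probability $q$ and otherwise exits. From the top of a ladder of type $\omega$, it moves to $\mathcal T_\omega$. From terminal cells and unused rungs, it exits. Let $\mathcal P$ consist of all these chains.

**Step 2: The P/D ratio.** Let $\bar g$ equal $3$ on $\mathcal W$, $c_D$ on the rungs, and $1$ elsewhere. Then $m(1+\bar g)\le1$ off the rungs. Hence $A(1+\bar g)$ is at most

- $2c_*(1+c_D)+1=3$ on $\mathcal W$;
- $2q(1+c_D)+1\le c_D$ on the rungs;
- $1$ elsewhere.

Thus $A(1+\bar g)\le\bar g$, and so $f\le\bar g$.

From $z$, a ladder of system $i$ and type $\omega$ is entered with probability $\gamma_i\{1+\theta_i\eta_i\omega\psi_i(z)\}/2$. Under a uniform start, this averages to $\gamma_i/2$. Every visit to $\mathcal W$ is uniform and independent of the past. The law of the discount factors that follow a return to $\mathcal W$ therefore depends on neither the switches nor the signs. In particular, $f$ takes a common value $f_{\mathcal T}\in[0,1]$ on $\mathcal T_\pm$ that does not depend on them.

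The values of entering the two types of ladder differ only through paths that reach the top. The difference is $2^{k_i}q^{k_i-1}(1+f_{\mathcal T})/4$. Consequently, on $\mathcal W$,

$$
f(z)=f_0+\sum_i\theta_i\delta_i\psi_i(z),\qquad
\delta_i=\tfrac18\gamma_i\eta_i2^{k_i}q^{k_i-1}(1+f_{\mathcal T})\asymp\lambda_in_i^{-r}.\tag{A.4}
$$

The last relation uses $\gamma_iq^{k_i}=c_*\lambda_i2^{-\kappa k_i}$ and (A.2). The constants $f_0\in[0,3]$ and $\delta_i$ do not depend on the switches or signs.

**Step 3: The assumptions.** The visits are independent and uniform, which gives Assumption 3.1. The transition density is at most one because the cells have unit volume.

By (A.2) and (A.4), $\|f\|_s\le3+C\sum_i\lambda_i$, which gives Assumption 3.2. The function $f$ is bounded, constant on each other cell, and constant near the boundary of $\mathcal W$. It therefore has a bounded $s$-Hölder extension to $\mathbb R^d$.

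An excursion that visits exactly $j\ge0$ rungs has $Z\le3\cdot2^j$. On a first rung of system $i$, therefore,

$$
E[Z^\kappa\mid X_1=w]\le3^\kappa\sum_{j=1}^{k_i}q^{j-1}2^{\kappa j}\le C\Lambda^{k_i}.
$$

On that rung, $\bar p(w)\le C\gamma_i/U_i$, because $\eta_i\|\psi_i\|_\alpha\le C$. Exit probabilities do not depend on $z$. The integral in Assumption 3.3(ii) is thus at most $3^\kappa+C\sum_i\gamma_i\Lambda^{k_i}\le C$. This computation is valid for $\alpha=0$ too, and it implies Assumption 3.3(i).

An excursion spends on average at most two dates on rungs, at most one in a terminal cell, and $v$ in waiting cells. Since $E\min(v,T)\le CT^{1-\vartheta}$, Assumption 3.4 holds.

If $\vartheta=1$, the two-step law from every state dominates one quarter of the uniform law on $\mathcal W$. The chain is then uniformly ergodic.

**Step 4: Testing one switch.** Fix a system $i$ and all parameters of the other systems, and drop the subscript $i$. Let $\bar P_\theta$ be the law of $X_0,\dots,X_T$, with $T=T_i$, averaged over independent fair signs $\sigma_u$.

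Give each of the first $n$ excursions an independent uniform label, to be used if it enters system $i$, and reveal these labels. By (A.3), their law does not depend on $\theta$. They are all distinct with probability at least $7/8$.

Given distinct labels, the $n$ excursions involve independent signs, and so they are independent. Consider one of them, started at $z$. If it does not reach the top of a ladder of system $i$, its sign averages out of (A.3), and the likelihood ratio of $\theta=1$ to $\theta=0$ equals one. If it reaches the top and moves to $\mathcal T_\omega$, the ratio is $1+\eta\omega\psi_i(z)$.

The $\chi^2$ divergence of one excursion is therefore $\gamma q^{k-1}\eta^2\int\psi_i^2$. Since $\int\psi_i^2\le H^d$, (A.2) gives

$$
n\gamma q^{k-1}\eta^2\int\psi_i^2\le q^{-1}n\eta^2H^d2^{-\kappa k}\le1/8 .
$$

Kullback–Leibler divergence is additive and is at most the $\chi^2$ divergence. By Pinsker's inequality (Tsybakov, 2009, Ch. 2), the conditional total variation distance is at most $1/4$.

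The first $n$ excursions determine the sample unless $\tau_n\le T$. This event is impossible if $\vartheta=1$. Otherwise its probability is at most $(1-T^{-\vartheta})^n\le e^{-3}$. Hence the distance between $\bar P_0$ and $\bar P_1$ is at most

$$
1/4+1/8+e^{-3}<1/2 .
$$

By (A.4), the switch changes $f(x)$ by $\delta_i$, whatever the signs. Averaging over a fair switch and fair signs, every estimator thus satisfies

$$
E_{\theta_i,\sigma_i}\,P\big(|\check f_{T_i}-f(x)|\ge\delta_i/2\big)\ge1/4,\qquad \delta_i/2\ge c\lambda_iT_i^{-\vartheta r}.\tag{A.5}
$$

Now suppose that $\vartheta=1$ and the start is stationary. The stationary law is proportional to the expected occupation of an excursion with a uniform start. It is therefore free of the switches and signs, and it is uniform over labels. The path before $\tau_0$ does not involve $\theta$ and uses at most one more label. All $n+1$ labels are distinct with probability at least $1-n(n+1)/(2U)\ge7/8$, so (A.5) still holds.

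**Step 5: Conclusion.** For (i), use one system with $T_1=T$ and $\lambda_1=1$.

For (ii), let $\lambda_i=2^{-i}$, and choose increasing $T_i$ with $c_{T_i}\le\lambda_i/i$. Draw all switches and signs independently and fairly. By (A.5) and the reverse Fatou lemma, some realization satisfies

$$
\limsup_{i\to\infty}P\big(|\check f_{T_i}-f(x)|\ge c\,i\,c_{T_i}T_i^{-\vartheta r}\big)\ge1/4 .
$$

This proves (ii). □

### A.3. Proof of Theorem 3.3

*(a)* Here $\tau=1$, $N_T=T$ and $Z=y_1$ is bounded, so only Assumption 3.1(iii) needs proof. The transition operator $Pg=A(g/m)$ is compact on the continuous functions. Put $\Pi g=\int g\pi$.

Suppose that the compact operator $P-\Pi$ has an eigenfunction $g$ with eigenvalue $|\lambda|\ge1$. Then $\Pi g=0$ and $Pg=\lambda g$. Hence $E[\overline{g(X_0)}g(X_j)]=\lambda^j\int|g|^2\pi$ does not tend to zero, which contradicts mixing.

The spectral radius of $P-\Pi$ is therefore below one, and $\|P^j-\Pi\|\to0$. This is uniform convergence in total variation. Theorem 3.1(i) with $u=T$ gives the bound.

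*(b), (c)* The transition density is positive and continuous. In (b), the drift inequality $E_ze^{|X_1|}\le K_1e^{\Gamma|z|}$ makes the chain positive Harris recurrent. In (c), it is Harris recurrent and Lebesgue measure is invariant. In both cases the invariant measure has a positive continuous density.

Its normalized restriction to the window is invariant for the visits. The lower bound on the transition density over the window makes the visits uniformly ergodic. In (b), Kac's formula gives $E_\pi\tau<\infty$. For these facts, see Meyn and Tweedie (2009, Chs. 10, 11 and 16).

By (2), $f=\Psi\circ\varphi$, where $\Psi$ is the convolution of $m(1+f)$ with a normal density. Since $m(1+f)$ grows at most exponentially, $\Psi$ is infinitely differentiable. This gives Assumption 3.2.

For the moment condition in (b), choose $\iota>0$ with $(\iota+2K)\Gamma<\iota$, and put $V(w)=e^{\iota|w|}$. Then

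$$
E_z[y_1^2V(X_1)]\le K_2e^{(\iota+2K)\Gamma|z|},
$$

which is at most $V(z)/4$ outside a large enough window. For $z$ in the window, iteration gives

$$
E_z[(y_1\cdots y_t)^21\{\tau\ge t\}]\le K_34^{-t}.
$$

Minkowski's inequality then bounds $E_zZ^2$.

In (c), take the window so large that $m\le\bar m<1$ outside it. Then $Z\le\bar m/(1-\bar m)+\sup m$. To verify Assumption 3.4, start the walk at zero. The events

$$
\{X_t\in\mathcal W,\ X_{t+1},\dots,X_{t+T}\notin\mathcal W\},\qquad1\le t\le T,
$$

are disjoint. For $t\le T$, the density of $X_t$ on the window is at least $cT^{-1/2}$. Hence $1\ge c'T^{1/2}P_\pi(\tau>T)$. Summing this tail bound gives $E_\pi\min(\tau,T)\le CT^{1/2}$. □

## Appendix B. Lemmas with proofs

The first lemma shows that the excursion equation is stable. It is the weighted sup-norm argument of dynamic programming (Bertsekas and Tsitsiklis, 1996), with weight $1+f$.

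**Lemma B.1.** *Suppose Assumptions 3.1(i) and 3.2 hold. On $\mathcal W$, we have $\tilde A^\ell1\le(1+L)\rho^\ell$. For every bounded measurable $g$,*

$$
E_z[\bar Z_0+\bar Y_0g(\zeta_1)]=f(z)+\tilde A^\ell(g-f)(z).
$$

**Proof.** Since $Y\le Z$, (4) gives $\tilde A(1+f)\le f\le\rho(1+f)$. Iterating, $\tilde A^\ell1\le\tilde A^\ell(1+f)\le\rho^\ell(1+L)$. Iterating (4) gives the identity for $g=f$. The general case follows from $E_z[\bar Y_0g(\zeta_1)]=\tilde A^\ell g(z)$. □

The remaining lemmas concern one round of Algorithm 1. We assume $\ell\ge\ell_0$ and use $n$ consecutive blocks, the first of which starts from $\pi$. As in the algorithm, $1<\kappa\le2$.

Fix $x\in\mathcal W$, and let $Q_j$ be the cube of side $h_j$ that contains it. Let $\phi_j$ be a vector of polynomials spanning those of degree at most $\lceil s\rceil-1$. Take it orthonormal under the uniform law on $Q_j$, with first entry one, and set it to zero outside $Q_j$. By rescaling, $|\phi_j|\le c_\phi$, where $c_\phi$ depends only on $(s,d)$. Define

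$$
\hat G_j=\frac1{nh_j^d}\sum_i\phi_j(\zeta_i)\phi_j(\zeta_i)',\qquad G_j=E\hat G_j,\qquad
\Omega=\Big\{\sum_{j=0}^J\|\hat G_j-G_j\|^2\le\underline\pi^2/4\Big\},
$$

where the norm is the Frobenius norm. The eigenvalues of $G_j$ lie in $[\underline\pi,\bar\pi]$.

**Lemma B.2.** *Under Assumption 3.1, $P(\Omega^c)\le C/(nh_J^d)$. On $\Omega$, for all responses $V_i$ and all $j\le J$,*

$$
S_j[V](x)^2\le\frac{c_1}{nh_j^d}\sum_i1\{\zeta_i\in Q_j\}V_i^2,\qquad c_1=8c_\phi^4\bar\pi/\underline\pi^2 .\tag{B.1}
$$

*On $\Omega$, we also have $|S_jg(x)-g(x)|\le C\|g\|_th_j^t$ for $0\le t\le s$.*

**Proof.** Let $g$ be an entry of $\phi_j\phi_j'$. It is bounded by $c_\phi^2$ and supported on $Q_j$. The $i$-step law of the block starts is within $2^{-i}$ of $\pi$, so

$$
|\mathrm{Cov}(g(\zeta_0),g(\zeta_i))|\le2c_\phi^4\bar\pi h_j^d2^{-i}.
$$

Hence $E\|\hat G_j-G_j\|^2\le C/(nh_j^d)$. Sum over $j$ and apply Markov's inequality.

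On $\Omega$, the smallest eigenvalue of $\hat G_j$ is at least $\underline\pi/2$. The first entry of $\hat G_j$ shows that at most $2\bar\pi nh_j^d$ of the $\zeta_i$ lie in $Q_j$. Moreover,

$$
S_j[V](x)=\phi_j(x)'\hat G_j^{-1}(nh_j^d)^{-1}\sum_i\phi_j(\zeta_i)V_i .
$$

The Cauchy–Schwarz inequality gives (B.1). Finally, $S_j$ reproduces polynomials. Applying (B.1) to the Taylor remainder of $g$ at $x$, or to $g$ itself when $t=0$, proves the last claim. □

**Lemma B.3.** *Suppose Assumptions 3.1–3.3 hold. Let $\hat f$ be the output of one round whose preliminary estimate is a nonrandom measurable function $g:\mathcal W\to[0,L]$. Put $D=\tilde A^\ell(g-f)$. Then*

$$
E(\hat f(x)-f(x))^2\le Cn^{-2r}+C_0h_J^{-d}\int_{Q_J}D(z)^2\,dz,\qquad C_0=2c_1\bar\pi .
$$

*The constant $C$ does not depend on $n$, $g$ or $x$.*

**Proof.** *Moments.* Write $\bar Z,R,\chi_j$ for the variables of one block, and put $\chi_*=1-\sum_j\chi_j$. Let $Z_1,\dots,Z_\ell$ be the payoffs of its excursions. Then

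$$
\bar Z\le Z_1\prod_{i=2}^\ell(1+Z_i).
$$

Successive conditioning shows that the conditional expectation of $\bar Z^\kappa$, given the first excursion, is at most $CZ_1^\kappa$. Define

$$
\omega_j=\begin{cases}\sup_zE_z[\bar Z^\kappa\chi_j],&\alpha=0,\\[2pt]
\int\bar p(w)E[\bar Z^\kappa\chi_j\mid X_1=w]\,\mu(dw),&\alpha>0.\end{cases}
$$

In both cases $\sup_zE_z[\bar Z^\kappa\chi_j]\le\omega_j\le C$. If $\alpha>0$, we also have $\sum_j\omega_j\le C$.

Put $F_j(z)=E_z[R\chi_j]$ and $F_*(z)=E_z[R\chi_*]$. We have $0\le R\le(1+L)\bar Z$, and $b_j/b_{j+1}$ is constant. When $\alpha>0$, $F_j(z)=\int p(w|z)E[R\chi_j\mid X_1=w]\mu(dw)$, and we may take Hölder norms under the integral. It follows that

$$
E_z[R^2\chi_j]\le C\omega_jb_j^{2-\kappa}\ \ (j\le J),\qquad
\|F_j\|_\alpha\le C\omega_jb_j^{1-\kappa}\ \ (j<J),\qquad
\|F_*\|_0\le Cn^{-a}.\tag{B.2}
$$

For $\kappa=2$ these bounds are immediate, since $\chi_J=1$ and the other indicators vanish.

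*Size of the errors.* The choice of $b_j$ gives

$$
\varepsilon_j:=b_j^{1-\kappa}h_j^\alpha=\Big(\frac{b_j^{2-\kappa}}{nh_j^d}\Big)^{1/2}=n^{-a}h_j^{-\Delta}.
$$

Since $n^{-r/s}\le h_J<2n^{-r/s}$, (1) implies $\max_j\varepsilon_j\le n^{-r}$. If $\alpha>0$, the $\omega_j$ have a bounded sum. If $\alpha=0$, then $\Delta=ad>0$, so the $\varepsilon_j$ increase geometrically. In either case,

$$
\sum_j\omega_j\varepsilon_j\le Cn^{-r},\qquad\sum_j\omega_j\varepsilon_j^2\le Cn^{-2r}.\tag{B.3}
$$

Also $b_J\ge1$, because $r(2\alpha+d)\le s$. Hence $1/(nh_J^d)\le\varepsilon_J^2\le n^{-2r}$. By Lemma B.2, the event $\Omega^c$ contributes at most $CL^2n^{-2r}$ to the risk.

*Decomposition.* Truncation to $[0,L]$ cannot increase the error. Lemma B.1 gives $\sum_jF_j+F_*=f+D$. On $\Omega$, the error at $x$ before truncation is therefore $\mathsf N+\mathsf B+S_JD(x)$, where

$$
\mathsf N=\sum_{j\le J}S_j[R\chi_j-F_j(\zeta)](x),\qquad
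\mathsf B=\Big\{S_Jf-f+\sum_{j<J}(S_jF_j-S_JF_j)-S_JF_*\Big\}(x).
$$

By Lemma B.2, (B.2) and (B.3),

$$
|\mathsf B|\le C\Big(h_J^s+\sum_j\omega_j\varepsilon_j+n^{-a}\Big)\le Cn^{-r}\quad\text{on }\Omega .
$$

By (B.1),

$$
E[S_JD(x)^21_\Omega]\le c_1\bar\pi h_J^{-d}\int_{Q_J}D^2 .
$$

*Noise.* Put

$$
\Xi_j=\frac1{nh_j^d}\sum_i\phi_j(\zeta_i)\{R_i\chi_{ij}-F_j(\zeta_i)\}.
$$

The summands are martingale differences with respect to the history at the start of each block. By (B.2), $E|\Xi_j|^2\le C\omega_j\varepsilon_j^2$. On $\Omega$,

$$
\mathsf N=\sum_j\phi_j(x)'G_j^{-1}\Xi_j+\sum_j\phi_j(x)'(\hat G_j^{-1}-G_j^{-1})\Xi_j .
$$

On $\Omega$, the square of the second sum is at most

$$
C\Big(\sum_j\|\hat G_j-G_j\|^2\Big)\sum_j|\Xi_j|^2\le C\sum_j|\Xi_j|^2 .
$$

The first sum is defined on the whole sample space. It is the average of the conditionally centered variables $\sum_jv_j(\zeta_i)R_i\chi_{ij}$, where

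$$
v_j=h_j^{-d}\phi_j(x)'G_j^{-1}\phi_j,\qquad|v_j|\le Ch_j^{-d}1_{Q_j}.
$$

The indicators $\chi_{ij}$, $j\le J$, have disjoint supports. The second moment of the first sum is therefore at most

$$
n^{-1}\sum_jE[v_j(\zeta)^2R^2\chi_j]\le C\sum_j\omega_j\varepsilon_j^2 .
$$

Thus $E[\mathsf N^21_\Omega]\le Cn^{-2r}$ by (B.3). The inequality $(\mathsf N+\mathsf B+S_JD)^2\le2(S_JD)^2+4\mathsf N^2+4\mathsf B^2$ completes the proof. □

## References

Bertail, P., Durot, C., Fernández, C., 2024. Harris recurrent Markov chains and nonlinear monotone cointegrated models. arXiv:2407.05294.

Bertsekas, D.P., Tsitsiklis, J.N., 1996. Neuro-Dynamic Programming. Athena Scientific.

Burnside, C., 1998. Solving asset pricing models with Gaussian shocks. J. Econom. Dynam. Control 22, 329–340.

Chen, X., Qi, Z., 2022. On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169.

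Christensen, T.M., 2017. Nonparametric stochastic discount factor decomposition. Econometrica 85, 1501–1536.

Cui, L., Hong, Y., Li, Y., 2021. Solving Euler equations via two-stage nonparametric penalized splines. J. Econometrics 222. doi:10.1016/j.jeconom.2020.04.042.

Dai, F.Z., Walter, M.R., 2021. Loop estimator for discounted values in Markov reward processes. Proc. AAAI. arXiv:2002.06299.

Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R.I., 2016. Sub-Gaussian mean estimators. Ann. Statist. 44, 2695–2725.

Ding, Y., Li, R., Xue, L., 2025. New empirical process tools and their applications to robust deep ReLU networks and phase transitions for nonparametric regression. arXiv:2511.15841.

Duan, Y., Wainwright, M.J., 2022. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899.

Duan, Y., Wang, M., Wainwright, M.J., 2024. Optimal policy evaluation using kernel-based temporal difference methods. Ann. Statist. 52. arXiv:2109.12002.

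Escanciano, J.C., Hoderlein, S., Lewbel, A., Linton, O., Srisuma, S., 2021. Nonparametric Euler equation identification and estimation. Econometric Theory 37, 851–891.

Foster, D.J., Krishnamurthy, A., Simchi-Levi, D., Xu, Y., 2022. Offline reinforcement learning: Fundamental barriers for value function approximation. Proc. COLT.

Karlsen, H.A., Myklebust, T., Tjøstheim, D., 2007. Nonparametric estimation in a nonlinear cointegration type model. Ann. Statist. 35, 252–299.

Karlsen, H.A., Tjøstheim, D., 2001. Nonparametric estimation in null recurrent time series. Ann. Statist. 29, 372–416.

Kesten, H., 1973. Random difference equations and renewal theory for products of random matrices. Acta Math. 131, 207–248.

Lucas, R.E., 1978. Asset prices in an exchange economy. Econometrica 46, 1429–1445.

Mehra, R., Prescott, E.C., 1985. The equity premium: A puzzle. J. Monetary Econ. 15, 145–161.

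Meyn, S., Tweedie, R.L., 2009. Markov Chains and Stochastic Stability, second ed. Cambridge University Press.

Munos, R., Szepesvári, C., 2008. Finite-time bounds for fitted value iteration. J. Mach. Learn. Res. 9, 815–857.

Robins, J.M., Ritov, Y., 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Stat. Med. 16, 285–319.

Stone, C.J., 1980. Optimal rates of convergence for nonparametric estimators. Ann. Statist. 8, 1348–1360.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

Wainwright, M.J., 2019. Variance-reduced Q-learning is minimax optimal. arXiv preprint.

Winnicki, A., Lubars, J., Livesay, M., Srikant, R., 2021. The role of lookahead and approximate policy evaluation in reinforcement learning with linear value function approximation. arXiv preprint.
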